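\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{The Critical Cost of Observation in Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I study Song's model of social learning, in which each agent sees a private signal and may then pay a cost $c$ to observe a limited number of predecessors of her choice. The state is binary, signals are continuous and symmetric, and equilibria are symmetric. Let $c^*$ be the infimum of the error probabilities of private signals. When observation capacities are unbounded, asymptotic learning occurs if and only if $c=c^*$, whether or not private beliefs are bounded. When $c<c^*$ it fails for every capacity structure, which settles the case of free observation that Song left open. Suppose further that beliefs are bounded, that their density is bounded away from zero and infinity, and that paying reveals the entire history. Then the expected number of mistakes among the first $n$ agents is of order $\log n+|c-c^*|n$. No strategy profile does better than order $\log n$. A constant fee for observation therefore leads self-interested agents to learn at the best possible order of speed.

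\medskip\noindent
\textbf{Keywords:} Social learning, Network formation, Herding, Bounded beliefs, Speed of learning

\noindent
\textbf{JEL Classification:} C72, D62, D83, D85
\end{abstract}

\section{Introduction}

Can a society find the truth when nobody is well informed and everybody decides for herself whom to watch? In the classical model of sequential learning, each agent sees all earlier actions for free. Actions then converge to the correct one if private beliefs are unbounded, while bounded beliefs leave a positive probability of a permanent wrong herd \cite{BHW,Ban,SS}. Song \cite{Song} makes observation a costly choice. After seeing her signal, agent $n$ may pay $c$ to observe up to $K(n)$ predecessors whom she selects. He shows that learning occurs when observation is free and beliefs are unbounded. He also treats the case in which some signals are so good that their holders would not pay even for the true state. There, those who pay learn the state if $K(n)\to\infty$, but those who do not pay keep making mistakes.

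This leaves the case in which herding is the real obstacle: beliefs are bounded, and the truth is worth its price to every agent. Song leaves open whether asymptotic learning is then possible under a general capacity structure, even for $c=0$. The question cannot be settled by a general impossibility theorem for networks, since suitably designed deterministic networks are now known to achieve learning with bounded beliefs \cite{Chen,Det}.

For a concrete setting, think of a data service that records which of two technologies each firm has adopted, and sells access to its records. If access is cheap, all firms eventually buy it and imitate, and the records stop improving. If access is expensive, a fixed share of firms decide alone, and some of them choose badly. I show that exactly one price avoids both failures. It is the infimum $c^*$ of the error probabilities of private signals, which I call the \emph{critical cost}.

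There are four theorems, all under Song's assumptions of continuous symmetric signals and symmetric equilibria. Theorem~\ref{t:below} shows that asymptotic learning fails whenever $c<c^*$, for every capacity structure and in every equilibrium. Taking $c=0$ answers Song's question. Theorem~\ref{t:crit} shows that at $c=c^*$ asymptotic learning occurs in every equilibrium, provided that $\sup_nK(n)=\infty$. Thus, with unbounded capacities,
\[
\text{asymptotic learning occurs}\quad\Longleftrightarrow\quad c=c^*.
\]
Beliefs are unbounded exactly when $c^*=0$. The familiar distinction between bounded and unbounded beliefs is therefore the case $c=0$ of this criterion.

The other two theorems concern the relation between cost and speed, a second question raised in \cite{Song}. Let beliefs be bounded and let paying reveal the whole history. Theorem~\ref{t:speed} shows that, for belief densities bounded away from zero and infinity, the expected number of mistakes among the first $n$ agents is of order $\log n+|c-c^*|n$. Even a planner who dictates all strategies cannot improve on order $\log n$. Theorem~\ref{t:const} treats distributions with a power-law boundary at $c=c^*$. It gives the exact asymptotics of the expected number of agents who decline to observe and, for thick boundaries, of the expected number of mistakes.

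The positive results rest on a feedback. At the critical cost, the best informed agents decline to pay exactly to the extent that observation is still unreliable. Their independent choices then make it more reliable. The amount of experimentation thus adjusts itself to the remaining error, although the price never changes.

Section 2 reviews related work. Sections 3 and 4 describe the model and equilibrium behavior. Section 5 treats costs below $c^*$, and Section 6 treats the critical cost, the speed of learning and the pricing of observation. Section 7 discusses asymmetric signals, and Section 8 concludes. The proofs are in the Appendix.

\section{Literature Review}

The sequential model is due to Bikhchandani, Hirshleifer and Welch \cite{BHW} and Banerjee \cite{Ban}. Smith and S{\o}rensen \cite{SS} identify the role of bounded beliefs, and Acemoglu et al.\ \cite{ADLO} allow general exogenous networks. Chen \cite{Chen} has recently shown that Theorem 3(c) of \cite{ADLO}, an impossibility result for neighborhoods of bounded size, is false. He constructs a deterministic network in which agents with binary signals learn; see also \cite{Det}. These constructions assign neighborhoods to agents. Theorem~\ref{t:below} and Proposition~\ref{p:general} show what happens when agents choose their own.

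Costly observation is studied by Kultti and Miettinen \cite{KM} and by Song \cite{Song}, the closest work to this paper. For $c=0$ and bounded beliefs, Song's Proposition 3 rules out learning when $K(n)=n-1$ and when $K(n)$ is bounded. The proof of the second case appeals to the argument refuted in \cite{Chen}, and Theorem~\ref{t:below} provides an independent proof of it. Song's main theorem concerns $c>c^*$. He also notes that a positive cost can raise long-run accuracy, although accuracy stays below one at every $c>c^*$. Kovalenko and Lukyanov \cite{KL} show that a positive fee blocks learning if only the buyers' final actions are recorded. Here, as in \cite{Song}, all actions can be observed.

Peres, R\'acz, Sly and Stuhl \cite{PRSS} let agent $n$ ignore the history with an exogenous probability. With binary signals they find the best schedule of such probabilities, which yields error of order $1/n$. In the present paper the agents who ignore the history do so voluntarily, and their frequency is determined in equilibrium. The constant in Theorem~\ref{t:const}, and the exponential tilt behind it, come from their work. For unbounded beliefs, Rosenberg and Vieille \cite{RV} characterize when the expected number of mistakes is finite, and Brandl, Huang and Jain \cite{BHJ} study a planner who controls disclosure and belief-dependent transfers. Arieli, Koren and Smorodinsky \cite{AKS} obtain learning for some bounded signals through product prices that respond to the history. The fee considered here depends on neither the history nor the date.

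Several ideas in the proofs have earlier sources. Bounding an agent's error by that of an imitation rule is the improvement principle of \cite{BF,ADLO}. The use of one's own signal when two observed actions conflict appears in Banerjee and Fudenberg \cite{BF} and in \cite{Chen}. The pairing of opposite signals in Lemma~\ref{l:abstain} is taken from Song's Lemma 4. The logarithmic lower bound is a standard change of measure in the spirit of Lai and Robbins \cite{LR}. The feedback at the critical cost is reminiscent of Grossman and Stiglitz \cite{GS}.

\section{Model}

\subsection{Private Signal Structure}

The state $\theta\in\{0,1\}$ has a uniform prior, and $\PP_\theta$ denotes probability conditional on it. Agents $n=1,2,\dots$ receive conditionally i.i.d.\ signals $s_n\in(-1,1)$ with densities $f_\theta$. As in \cite{Song}, the densities are continuous and positive, $f_1/f_0$ is strictly increasing, and $f_1(s)=f_0(-s)$.

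It is convenient to describe a signal by its \emph{direction} and its \emph{private error},
\[
x_n=\mathbf 1\{s_n>0\},\qquad
p_n=\frac{\min\{f_0(s_n),f_1(s_n)\}}{f_0(s_n)+f_1(s_n)}.
\]
The private error is a strictly decreasing function of $|s_n|$. By symmetry it is independent of $\theta$, and $\PP_\theta(x_n\ne\theta\mid p_n)=p_n$ in each state. Let $H$ be its distribution function, and let $b=1-2\EE p_n>0$.

\subsection{The Sequential Decision Process}

Agents move in order. Having seen $s_n$, agent $n$ either observes nobody, or pays $c\in[0,\frac12)$ and observes the actions of a set of at most $K(n)$ predecessors that she chooses. She then takes an action $a_n\in\{0,1\}$ and earns $1$ if $a_n=\theta$ and $0$ otherwise, less any cost paid. Those who observe her see only $a_n$.

The \emph{capacity structure} is any sequence of integers $0\le K(n)\le n-1$ with only finitely many zeros. It is \emph{unbounded} if $\sup_nK(n)=\infty$. Song's condition of \emph{infinite observations}, $K(n)\to\infty$, is stronger.

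\subsection{The Critical Cost}

\begin{defn}
The \textbf{critical cost} is $c^*=\lim_{s\to1}f_0(s)/(f_0(s)+f_1(s))$.
\end{defn}

An agent would pay up to $p_n$ to be told the state, so $c^*$ is the lowest willingness to pay for the truth. The function $H$ is continuous, vanishes up to $c^*$, and is strictly increasing on $[c^*,\frac12]$. Private beliefs are \emph{bounded} if $c^*>0$. In that case $f_1/f_0$ lies between $1/L$ and $L$, where
\[
L=(1-c^*)/c^*.
\]
For $c>0$, Song calls private beliefs strong if $c>c^*$ and weak if $c\le c^*$.

\section{Equilibrium and Learning}

\subsection{Perfect Bayesian Equilibrium}

Except in Section 7, an \emph{equilibrium} is a pure perfect Bayesian equilibrium in which each agent selects the same neighborhood at the signals $s$ and $-s$. This is the solution concept of \cite{Song}, whose Proposition 1 establishes existence.

Write $h_n=(a_1,\dots,a_n)$, and define
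\[
e_n=\PP(a_n\ne\theta),\qquad \mu_n=\PP(\theta=1\mid h_n),\qquad
m_n=\min\{\mu_n,1-\mu_n\},\qquad r_n=\EE m_n .
\]
Thus $r_n$ is the least error attainable from $h_n$. It is positive and nonincreasing, with $r_0=\frac12$ and $r_n\le e_n$.

\subsection{Characterization of Individual Behavior}

A \emph{test} for agent $n$ is a $\{0,1\}$-valued function $T$ of at most $K(n)$ earlier actions. If she pays and her private belief in state $1$ is $q$, her least attainable error is
\[
\ell_n(q)=\min_T\{q\,\PP_1(T=0)+(1-q)\,\PP_0(T=1)\}.
\]
Put $\eps_n=\ell_n(\frac12)$. Say that agent $n$ \emph{abstains} if $p_n<c+\ell_n(p_n)$, and let $d_n$ be the probability of this event.

\begin{lem}\label{l:basic}
The following hold in every equilibrium.
\begin{itemize}
\item[(a)] Exchanging the two states and the two actions preserves the law of play. Moreover, $\ell_n(p)=\ell_n(1-p)$ and $2p\eps_n\le\ell_n(p)\le\eps_n$ for $p\le\frac12$.
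\item[(b)] There is $t_n\in[0,\frac12]$ such that, almost surely, agent $n$ abstains if and only if $p_n<t_n$. If she abstains, she takes action $x_n$. Otherwise her error probability given her signal is $\ell_n(p_n)$. Also,
\begin{gather}
H(c+2c\eps_n)\le d_n=H(t_n)\le H(c+\eps_n),\label{e:d}\\
e_n\le\EE\ell_n(p_n)+cd_n\le\eps_n+cd_n.\label{e:e}
\end{gather}
\item[(c)] $r_{n-1}\le\eps_n\le r_{K(n)}$. If $K(n)\ge1$, then $\eps_n\le\min_{i<n}e_i$.
\end{itemize}
\end{lem}

\subsection{Learning}

For $u\le\frac12$, let
\[
G^-(u)=\int_{p<u}p\,dH(p),\qquad G^+(u)=\int_{p<u}(1-p)\,dH(p).
\]
An agent who could buy the true state at price $c$ would err with probability $G^-(c)$.

\begin{defn}
\textbf{Asymptotic learning} occurs if $e_n\to0$. \textbf{Maximal learning} \cite{Song} occurs if $e_n\to G^-(c)$.
\end{defn}

The two notions coincide when $c\le c^*$. I measure speed by $M_n=\sum_{i\le n}e_i$, the expected number of mistakes among the first $n$ agents.

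\section{Learning below the Critical Cost}

One might hope that limited capacity cures herding, since agents who see little have more reason to use their signals. The first result says that no pattern of capacities does so.

\begin{thm}\label{t:below}
If $c<c^*$, then $\inf_ne_n>0$ for every capacity structure and every equilibrium. In particular, asymptotic learning never occurs with free observation and bounded private beliefs.
\end{thm}

The proof does not identify whom the agents observe. It combines two lemmas. The first says that, with bounded beliefs, an action that is easy to predict carries little information. Let $\KL_n$ be the Kullback--Leibler divergence of the law of $h_n$ under $\PP_1$ from its law under $\PP_0$.

\begin{lem}\label{l:kl}
Let private beliefs be bounded, and put $C_0=2(L-1)^2$. Under any strategy profile, and for any $\{0,1\}$-valued function $z$ of $h_{n-1}$,
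\[
\KL_n-\KL_{n-1}\le C_0\,\PP_1\big(a_n\ne z(h_{n-1})\big).
\]
Moreover, $e_i\ge\frac14\exp(-\KL_n)$ for all $i\le n$.
\end{lem}

The second says that freedom of choice makes actions predictable. If two agents often disagree, a successor can beat their average accuracy by observing both and letting her signal decide between them. Accuracy cannot rise without bound, so disagreement must die out.

\begin{lem}\label{l:agree}
Suppose that in an equilibrium $d_n=0$ for all $n\ge N$. Let $n_1<n_2<\cdots$ be the agents $n\ge N$ with $K(n)\ge2$. Then $\sum_k\PP(a_{n_k}\ne a_{n_{k+1}})<\infty$.
\end{lem}

If errors became arbitrarily small at a cost $c<c^*$, abstention would stop. The two lemmas would then bound the information supplied by all agents with capacity at least two. Late agents with capacity one merely copy and supply none. But a bounded amount of information cannot make errors arbitrarily small.

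\section{Learning at the Critical Cost}

\subsection{Asymptotic Learning with Unbounded Capacity}

\begin{thm}\label{t:crit}
Let the capacity structure be unbounded. In every equilibrium, asymptotic learning occurs if and only if $c=c^*$. Moreover, if $c\le c^*$, then $e_n$ converges and
\[
\lim_{n\to\infty}e_n\le c^*-c .
\]
\end{thm}

Capacities may grow arbitrarily slowly, and may equal one outside an arbitrarily sparse set of agents. Section 7.3 of \cite{Song} points to the failure of learning under weak private beliefs. The two theorems confirm that failure for $c<c^*$ and show that the boundary $c=c^*$ is an exception.

The next lemma measures what abstention reveals.

\begin{lem}\label{l:abstain}
Fix an equilibrium.
\begin{itemize}
\item[(a)] Let $K(n)=n-1$ and $u=\max\{t_n,m_{n-1}\}$. Given $h_{n-1}$ and the state, agent $n$ departs from the action $\mathbf 1\{\mu_{n-1}\ge\frac12\}$ with probability $G^-(u)$ if that action is correct, and $G^+(u)$ if it is wrong.
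\item[(b)] Let $w_i=d_i$ if $K(i)=i-1$, and $w_i=d_i^2$ otherwise. Then
\[
r_n\le\exp\Big(-\frac{b^2}{4}\sum_{i\le n}w_i\Big).
\]
\end{itemize}
\end{lem}

To see the mechanism, let $c=c^*>0$. If $r_n$ stayed away from zero, then so would $d_n$, by \eqref{e:d}, and this contradicts the lemma. Hence the history reveals the state. Agents with large capacity learn it, the others can copy them, and \eqref{e:d} then forces abstention to vanish.

The assumption on capacity cannot be weakened if the conclusion is to hold for all signal structures.

\begin{prop}\label{p:bounded}
Let $c=c^*>0$. If $K(n)\le\bar K$ for all $n$, and $H(c^*+x)^{\bar K}/x\to\infty$ as $x\downarrow0$, then asymptotic learning fails in every equilibrium. Consequently, for each $c^*\in(0,\frac12)$ there is a signal structure for which asymptotic learning occurs if and only if $c=c^*$ and the capacity structure is unbounded.
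\end{prop}

\subsection{The Speed of Learning}

Call the signal structure \emph{regular} if $c^*>0$ and $H$ has a density bounded away from zero and infinity on $(c^*,\frac12)$.

\begin{thm}\label{t:speed}
Let private beliefs be bounded.
\begin{itemize}
\item[(a)] Under every strategy profile, $M_n\ge(\log n)/(2C_0+4)$.
\item[(b)] Let the signal structure be regular and $K(n)=n-1$ for all $n$. There is a constant $C$, depending only on $H$, such that for all $c\in[0,\frac12)$, all $n\ge2$ and every equilibrium,
\[
C^{-1}\big(\log n+|c-c^*|\,n\big)\le M_n\le C\big(\log n+|c-c^*|\,n\big).
\]
The upper bound also holds, with $C$ depending on $H$ and $\delta>0$, if $K(i)\ge1$ for $i\ge2$ and, for every $n$, at least $\delta n$ of the first $n$ agents have $K(i)=i-1$.
\item[(c)] Let the signal structure be regular and $c=c^*$. For every capacity structure and every equilibrium, $e_n\le C\sqrt{\log K(n)/K(n)}$ whenever $K(n)\ge2$, with $C$ depending only on $H$.
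\end{itemize}
\end{thm}

Part (b) also shows how precisely the cost must be set. In a population of size $n$, every cost within $O((\log n)/n)$ of $c^*$ attains the optimal order. Beyond that range, mistakes grow in proportion to the pricing error.

The next result gives sharper asymptotics in terms of the frequency of the best signals. Let $D_n=\sum_{i\le n}d_i$, and put
\[
\rho=\frac{L-1}{\log L},\qquad \kappa=\frac1{1-\rho+\rho\log\rho}.
\]

\begin{thm}\label{t:const}
Let $c=c^*>0$ and $K(n)=n-1$ for all $n$. Suppose that $\log H(c^*+x)/\log x\to\alpha\in(0,\infty)$ as $x\downarrow0$. Then in every equilibrium
\[
D_n\sim\frac{\kappa}{\alpha c^*}\log n,\qquad \eps_n=n^{-1/\alpha+o(1)}.
\]
If $\alpha<1$, then $M_n\sim(\kappa/\alpha)\log n$, and the expected total number of mistakes made by paying agents is finite. If $\alpha>1$, then $M_n=n^{1-1/\alpha+o(1)}$.
\end{thm}

For binary signals with likelihood ratio $L$, the number $\kappa$ is the infimum of $\limsup_n ne_n$ over all exogenous schedules of ignoring the history \cite[Theorem 1.1]{PRSS}. For $\alpha<1$, a constant fee thus produces $1/\alpha$ times the corresponding total of $\kappa\log n$ mistakes. The threshold $\alpha=1$ parallels the one in \cite{RV} for unbounded beliefs.

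\subsection{Welfare Analysis and an Example}

If $c$ is a loss of resources, the critical cost brings no long-run welfare gain. The net payoff tends to $1-c^*$, and by Theorem~\ref{t:crit} free observation yields at least as much. If $c$ is a fee, it is a transfer, and total surplus per agent tends to its maximum of one. It is then natural to ask which constant fee a seller of observation would choose, if she maximizes long-run revenue per agent, $R(c)=\lim_nc(1-d_n)$.

\begin{prop}\label{p:revenue}
Let private beliefs be bounded and $K(n)\to\infty$. In every equilibrium, maximal learning occurs if and only if $c\ge c^*$, and $R(c)=c(1-H(c))$. Every maximizer of $R$ induces maximal learning. If $H$ has a density of at least $1/c^*$ on $(c^*,\frac12)$, the unique maximizer is $c^*$, and it induces asymptotic learning.
\end{prop}

The critical cost is the point at which long-run demand begins to fall, so a seller can have good reason to choose it exactly. For example, let
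\[
f_1(s)=\frac{1+\beta s}{2},\qquad f_0(s)=\frac{1-\beta s}{2},\qquad 0<\beta<1 .
\]
(The example in \cite{Song} has $\beta=1$.) Here $c^*=(1-\beta)/2$, and $H$ is uniform with density $2/\beta$. For every $\beta\le\frac12$ the seller charges $c^*$. With $K(n)=n-1$, free access leads to order $n$ expected mistakes, while access at the seller's price leads to order $\log n$.

\section{Discussion}

\subsection{Impossibility without Symmetry}

The proof of Theorem~\ref{t:below} needs symmetry only for agents with capacity one. Without such agents, it covers all signal structures, including the binary one used in \cite{Chen}.

\begin{prop}\label{p:general}
Let $F_0\ne F_1$ be arbitrary signal distributions whose likelihood ratio lies in $[1/L,L]$. Suppose that $c<1/(1+L)$ and that $K(n)\ge2$ for all large $n$. Then $\inf_ne_n>0$ in every perfect Bayesian equilibrium, pure or mixed.
\end{prop}

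\subsection{Learning without Symmetry}

With asymmetric signals, the best evidence for state $0$ and the best evidence for state $1$ may call for different fees. A constant price on one action aligns them.

\begin{prop}\label{p:asym}
Keep the assumptions of Section 3 except symmetry, and let the private belief in state $1$ have range $(u,1-v)$, where $u,v>0$. Suppose that observation costs $c$ and that each agent who takes action $1$ receives a transfer $\tau$, where
\[
c=\frac{2uv}{u+v},\qquad \tau=\frac{v-u}{u+v}.
\]
If the capacity structure is unbounded, asymptotic learning occurs in every perfect Bayesian equilibrium.
\end{prop}

No transfer is needed when $u=v$. In particular, with bounded beliefs, the positive part of Theorem~\ref{t:crit} extends to asymmetric equilibria.

\section{Conclusion}

In Song's model with unbounded capacities, asymptotic learning occurs exactly when the cost of observation equals the lowest willingness to pay for the truth. Below that cost, learning would end abstention and with it the supply of information. Above it, some agents never draw on what society knows. At that cost, abstention fades slowly enough for learning to be complete. With regular signals and access to the full history, it also attains the smallest possible order of mistakes.

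One case is not fully resolved. At $c=c^*>0$ with bounded capacity, Proposition~\ref{p:bounded} excludes learning only if the best signals are sufficiently frequent. I do not know whether bounded capacity can suffice for other signal structures, such as the regular ones. Nor do I claim that the bound in Theorem~\ref{t:speed}(c) is sharp.

\appendix
\section*{APPENDIX}

Throughout, histories are restricted to those of positive probability. These are the same in both states, because the two signal distributions are equivalent.

\begin{proof}[Proof of Lemma \ref{l:basic}]
(a) Suppose the law of $h_{n-1}$ is symmetric. Agent $n$ selects the same neighborhood at $s$ and $-s$. Reversing her signal and all earlier actions therefore reverses her posterior log odds. These vanish for only finitely many signals, so her action is almost surely reversed. Symmetry follows by induction.

Reversing the inputs and the output of a test now shows that $\ell_n(q)=\ell_n(1-q)$. The function $\ell_n$ is concave, being a minimum of affine functions, and $\ell_n(0)=0$. This gives both bounds.

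(b) The agent's expected loss is $p_n$ if she does not pay and $c+\ell_n(p_n)$ if she does. Constant tests are allowed, so $p-\ell_n(p)\ge0$. If $c=0$, nobody abstains and we take $t_n=0$. Let $c>0$. The function $p-\ell_n(p)$ is convex, nonnegative and zero at $p=0$, so it is strictly increasing wherever it is positive. This gives the cutoff, and indifference has probability zero.

An abstaining agent has $p_n<c+\eps_n$. Conversely, suppose $p_n<c+2c\eps_n$. Either $p_n<c$, or $\ell_n(p_n)\ge2c\eps_n$ by (a), and in both cases she abstains. This proves \eqref{e:d}. The error of an abstaining agent is less than $c+\ell_n(p_n)$, which proves \eqref{e:e}.

(c) Every test is a function of $h_{n-1}$, and every function of $h_{K(n)}$ with values in $\{0,1\}$ is a test. If $K(n)\ge1$, so is each $a_i$ with $i<n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:kl}]
Fix $h_{n-1}$, and let $x$ and $y$ be the conditional probabilities of $a_n=1$ in states $1$ and $0$. They are integrals of one $[0,1]$-valued function of the signal against the two signal distributions. Thus $x,y$ are within a factor $L$ of each other, and so are $1-x,1-y$. Hence
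\[
|x-y|\le(L-1)\min\{x,y,1-x,1-y\}.
\]
If $y\in\{0,1\}$, the conditional divergence is zero. Otherwise, by $\log t\le t-1$, it is at most
\[
\frac{(x-y)^2}{y}+\frac{(x-y)^2}{1-y}\le2(L-1)|x-y|\le C_0\min\{x,1-x\}.
\]
Averaging under $\PP_1$ and using the chain rule proves the first claim. The second follows from the Bretagnolle--Huber inequality \cite{BH}: for probability measures $P,Q$ and any event $A$, we have $P(A)+Q(A^c)\ge\frac12\exp(-\KL(P\|Q))$. Apply it with $A=\{a_i=0\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:agree}]
We may assume that the sequence $(n_k)$ is infinite. Let $\delta_k=\PP(a_{n_k}\ne a_{n_{k+1}})$, and let $\omega_k$ be the probability that both actions are wrong. Then $e_{n_k}+e_{n_{k+1}}=2\omega_k+\delta_k$.

Agent $n_{k+2}$ does not abstain, so she minimizes her error among all rules permitted by her capacity. One such rule observes these two actions, follows them if they agree, and follows the direction of her signal otherwise. In each state her direction is wrong with probability $(1-b)/2$, independently of the past. Therefore
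\[
2e_{n_{k+2}}\le2\omega_k+(1-b)\delta_k=e_{n_k}+e_{n_{k+1}}-b\delta_k .
\]
Summing over $k$ gives $b\sum_k\delta_k\le e_{n_1}+2e_{n_2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:below}]
Suppose $\inf_ne_n=0$. By Lemma~\ref{l:basic}(c), $\eps_n\to0$. Choose $N$ such that $K(n)\ge1$ and $\eps_n<c^*-c$ for $n\ge N$. By \eqref{e:d}, $d_n=0$ for these agents.

Let $n\ge N$ and $K(n)=1$. Given her signal, a constant test has error at least $p_n>c^*>\eps_n$. By symmetry, the test $1-a_i$ has error $1-e_i\ge\frac12>\eps_n$, whatever her signal. Since she attains an error of at most $\eps_n$, she copies the predecessor she observes. The identity of that predecessor depends only on $|s_n|$, which is independent of $(\theta,h_{n-1})$. The law of $a_n$ given $h_{n-1}$ is thus the same in both states, and $\KL_n=\KL_{n-1}$.

The other agents from $N$ on are the agents $n_k$ of Lemma~\ref{l:agree}. Apply Lemma~\ref{l:kl} to agent $n_{k+1}$ with $z=a_{n_k}$. Agent $n_1$ and each agent before $N$ contribute at most $C_0$. Since $\PP_1\le2\PP$,
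\[
\sup_n\KL_n\le C_0N+2C_0\sum_k\PP(a_{n_k}\ne a_{n_{k+1}})<\infty .
\]
The last claim of Lemma~\ref{l:kl} now gives $\inf_ne_n>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:abstain}]
(a) If the agent does not abstain, she almost surely takes the optimal action given $h_{n-1}$ and $s_n$, because that action is almost surely unique and she can observe everybody. So she departs exactly when her direction is opposed and $p_n<m_{n-1}$. If she abstains, she departs whenever her direction is opposed. Altogether, she departs exactly when her direction is opposed and $p_n<u$.

(b) The mean of $p_n$ conditional on $p_n<u$ is at most its unconditional mean. Hence
\begin{equation}\label{e:gap}
G^+(u)-G^-(u)\ge bH(u),\qquad G^+(u)+G^-(u)=H(u).
\end{equation}
We have $r_n=\frac12\sum_{h_n}\min_\theta\PP_\theta(h_n)\le\sum_{h_n}\sqrt{\PP_0(h_n)\PP_1(h_n)}$. It therefore suffices to show, for each $i$ and each history $h=h_{i-1}$, that
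\[
\Gamma:=\sum_{a\in\{0,1\}}\sqrt{\PP_0(a_i=a\mid h)\,\PP_1(a_i=a\mid h)}\le\exp(-b^2w_i/4).
\]

Fix $h$ and $|s_i|$. The agent sees the same actions for both directions of her signal, so she either follows her direction or takes the same action for both. The probability of action $1$ in state $1$ exceeds that in state $0$ by $1-2p_i$ in the first case and by zero in the second. Abstaining agents follow their direction. By \eqref{e:gap}, the total variation distance $\Delta$ between the two conditional laws is at least $bd_i$. The Cauchy--Schwarz inequality gives $\Gamma\le\sqrt{1-\Delta^2}\le\exp(-b^2d_i^2/2)$.

If $K(i)=i-1$, use (a) and write $G^\pm=G^\pm(u)$. Then
\[
1-\Gamma\ge\tfrac12\big(\sqrt{G^+}-\sqrt{G^-}\big)^2
\ge\frac{(G^+-G^-)^2}{4(G^++G^-)}\ge\frac{b^2H(u)}4\ge\frac{b^2d_i}4 ,
\]
where the fraction is read as zero if $H(u)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:crit}]
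If $c>c^*$, all agents with $p_n<c$ abstain, so $e_n\ge G^-(c)>0$. If $c<c^*$, learning fails by Theorem~\ref{t:below}. It remains to prove the last claim, which includes learning at $c=c^*$. Let $c\le c^*$ and $g=\inf_ne_n$. By Lemma~\ref{l:basic}(c), $\limsup_n\eps_n\le g$.

First, $d_n\to0$. This is clear if $\sum_nd_n^2<\infty$. Otherwise Lemma~\ref{l:abstain} gives $r_n\to0$. Along a subsequence with $K(n)\to\infty$ we then have $\eps_n\le r_{K(n)}\to0$, and hence $e_n\le\eps_n+H(c+\eps_n)\to0$. So $g=0$. It follows that $\eps_n\to0$ along the whole sequence, and $d_n\to0$ by \eqref{e:d}.

Next, \eqref{e:e} gives $g\le e_n\le\EE\ell_n(p_n)+cd_n\le\eps_n+cd_n$. Therefore
\begin{equation}\label{e:flat}
e_n\to g,\qquad \eps_n\to g,\qquad \EE[\eps_n-\ell_n(p_n)]\to0 .
\end{equation}
Suppose $g=c^*-c+3\delta$ with $\delta>0$. For large $n$, an agent with $p_n<c^*+\delta$ who does not abstain has
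\[
\ell_n(p_n)\le p_n-c<g-2\delta\le\eps_n-\delta .
\]
As $\ell_n\le\eps_n$ everywhere, $\EE[\eps_n-\ell_n(p_n)]\ge\delta\,(H(c^*+\delta)-d_n)$. This contradicts \eqref{e:flat}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:bounded}]
Suppose learning occurs. Then the positive numbers $\eps_n$ tend to zero, so infinitely many $n$ satisfy $\eps_n\le\eps_i$ for all $i<n$. Take such an $n$ and put $x=2c\eps_n$. By \eqref{e:d}, each predecessor abstains with probability at least $H(c+x)$. Given the state and any history, she therefore takes each action with probability at least $cH(c+x)$.

Thus every pattern of at most $\bar K$ earlier actions has probability at least $(cH(c+x))^{\bar K}$ in each state. On any given pattern, a test is wrong in one of the states. Hence
\[
x/c=2\eps_n\ge(cH(c+x))^{\bar K},
\]
which is impossible for small $x$.

Any continuous distribution function $H$ that is strictly increasing on its support $[c^*,\frac12]$ arises from an admissible signal structure. Indeed, for $s\in[0,1)$, set $f_0(s)=f_1(-s)=H^{-1}(1-s)$ and $f_1(s)=f_0(-s)=1-H^{-1}(1-s)$. Choose $H(c^*+x)=1/\log(1/x)$ for small $x$. The condition then holds for every $\bar K$. The last claim follows from Theorems~\ref{t:below} and~\ref{t:crit} and the bound $e_n\ge G^-(c)$.
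\end{proof}

\begin{proof}[Proof of Theorem \ref{t:speed}]
(a) Lemma~\ref{l:kl} with $z=1$ gives $\KL_n\le2C_0M_n$, and hence $M_n\ge\frac n4\exp(-2C_0M_n)$. Therefore $n\le4M_n\exp(2C_0M_n)\le\exp((2C_0+4)M_n)$.

\smallskip
(b) \emph{Upper bound.} Put $\eta=|c-c^*|$. Below, $C$ denotes constants that depend only on $H$ and $\delta$. If $c<c^*/2$, then $M_n\le n\le2\eta n/c^*$. Assume $c\ge c^*/2$. By \eqref{e:d}, $d_i\ge H(c^*-\eta+c^*\eps_i)$. So either $\eps_i<2\eta/c^*$, or $d_i\ge H(c^*+c^*\eps_i/2)\ge\eps_i/C$. Together with \eqref{e:d}, \eqref{e:e} and the upper bound on the density, this gives
\begin{equation}\label{e:compare}
\eps_i\le C(d_i+\eta),\qquad e_i\le C(\eps_i+\eta).
\end{equation}
These two inequalities hold for every capacity structure.

Let $E=\{i:K(i)=i-1\}$, so that $\eps_i=r_{i-1}$ for $i\in E$. Let $k$ be the largest index in $\{0,\dots,n\}$ with $r_k\ge1/n$. Lemma~\ref{l:abstain}(b) gives
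\[
\sum_{i\in E,\ i\le k}d_i\le4b^{-2}\log n .
\]
For $i\in E$ with $k+1<i\le n$ we have $\eps_i<1/n$, and $\eps_{k+1}\le1$. By \eqref{e:compare},
\begin{equation}\label{e:experts}
\sum_{i\in E,\ i\le n}e_i\le C(\log n+\eta n).
\end{equation}
For $j\ge2$, let $i(j)$ be the $\lceil\delta(j-1)\rceil$-th element of $E$. By assumption $i(j)<j$, so Lemma~\ref{l:basic}(c) and \eqref{e:compare} give $e_j\le C(e_{i(j)}+\eta)$. Each element of $E$ equals $i(j)$ for at most $1+1/\delta$ values of $j$. Summing and using \eqref{e:experts} proves the upper bound.

\emph{Lower bound.} By (a), it suffices to show that $e_n\ge\eta/C$ for all $n$. If $c>c^*$, then $e_n\ge G^-(c)\ge c^*H(c)\ge\eta/C$.

Let $c<c^*$. One action changes the odds by a factor of at most $L$, so $m_n\ge m_{n-1}/L$. If $r_n\ge\eta$ for all $n$, we are done. Otherwise let $N\ge1$ be the first index with $r_N<\eta$. Then $r_N\ge\eta/L$. For $n>N$ we have $\eps_n=r_{n-1}<\eta$, so $d_n=0$. By Lemma~\ref{l:abstain}(a), $m_n=m_{n-1}$ if $m_{n-1}\le c^*$. If instead $m_{n-1}>c^*$, then $m_n\ge c^*/L$. Hence, for $n\ge N$,
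\[
m_n\ge\min\{m_N,c^*/L\}\ge(c^*/L)\,m_N .
\]
As $r_n$ is nonincreasing, $e_n\ge r_n\ge c^*\eta/L^2$ for every $n$.

\smallskip
(c) Let $k=K(n)$. By \eqref{e:compare} with $\eta=0$, we have $d_i\ge\eps_i/C\ge r_k/C$ for $i\le k$. Lemma~\ref{l:abstain}(b) gives $r_k\le\exp(-kr_k^2/C)$. So either $r_k<1/k$ or $r_k^2\le C(\log k)/k$. Finally, $e_n\le C\eps_n\le Cr_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:const}]
Here $\eps_n=r_{n-1}>0$, and $r_n\to0$ by Theorem~\ref{t:crit}. By \eqref{e:d}, $d_n>0$, $d_n\to0$, $t_n>c$ and $t_n\to c$. Put $A_n=G^-(t_n)$ and $B_n=G^+(t_n)$, so that
\[
A_n\sim cd_n,\qquad B_n\sim Lcd_n .
\]
Let $I=c/\kappa$. The first three steps prove that
\begin{equation}\label{e:rate}
D_n\to\infty,\qquad \log r_n\sim-ID_n .
\end{equation}

\emph{Step 1: $D_n\to\infty$.} For every large $N$ we have $r_N<c$. By symmetry, some history $h_N$ then has $\mu_N>1-c$. By Lemma~\ref{l:abstain}(a), each further action $1$ raises the belief. In state $0$, the conditional probability that all further actions are $1$ is therefore $\prod_{i>N}(1-B_i)$. Learning requires this product to vanish. Since $B_i\le(1-c)d_i$, it follows that $D_n\to\infty$.

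\emph{Step 2: upper bound on $r_n$.} Let $\lambda=\log\rho/\log L$. Since $\sqrt L<\rho<L$, we have $\frac12<\lambda<1$. Define
\[
J(x,y)=(1-\lambda)x+\lambda y-x^{1-\lambda}y^\lambda .
\]
This function is homogeneous of degree one and positive when $x\ne y$. Also, $J(c,Lc)=c(1+\rho\log\rho-\rho)=I$. Thus $j(u):=J(G^-(u),G^+(u))$ is continuous and positive on $(c,\frac12]$, and $j(u)/H(u)\to I$ as $u\downarrow c$. Since $H$ is increasing and $d_n\to0$,
\begin{equation}\label{e:j}
\inf_{t_n\le u\le1/2}j(u)\ge(I-o(1))\,d_n .
\end{equation}
Let $\phi(\mu)=\min\{\mu^{1-\lambda}(1-\mu)^\lambda,\ \mu^\lambda(1-\mu)^{1-\lambda}\}$, so that $\phi(\mu_n)\ge m_n$. Suppose $\mu_{n-1}\ge\frac12$. Then the first expression attains the minimum at $\mu_{n-1}$. Bound $\phi(\mu_n)$ by the same expression, and apply Bayes' rule and Lemma~\ref{l:abstain}(a), with $G^\pm=G^\pm(u)$:
\begin{align*}
\EE[\phi(\mu_n)\mid h_{n-1}]
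&\le\phi(\mu_{n-1})\big[(G^-)^{1-\lambda}(G^+)^\lambda+(1-G^-)^{1-\lambda}(1-G^+)^\lambda\big]\\
&\le\phi(\mu_{n-1})\,(1-j(u)).
\end{align*}
The last step applies the weighted arithmetic--geometric mean inequality to the second summand. The case $\mu_{n-1}<\frac12$ is symmetric. Iterating and using \eqref{e:j} and Step 1 gives $r_n\le\exp(-(I-o(1))D_n)$.

\emph{Step 3: lower bound on $r_n$.} Fix $y\in(1,\rho)$. Take $N$ and $h_N$ as in Step 1, with $N$ so large that $yA_i<1$ for $i>N$. Under an auxiliary measure $Q$, let $\xi_i$, $i>N$, be independent Bernoulli variables with means $yA_i$. Define
\begin{align*}
Z_n&=\sum_{i=N+1}^n\Big[\xi_i\log\frac{A_i}{B_i}+(1-\xi_i)\log\frac{1-A_i}{1-B_i}\Big],\\
W_n&=\sum_{i=N+1}^n\Big[\xi_i\log\frac{B_i}{yA_i}+(1-\xi_i)\log\frac{1-B_i}{1-yA_i}\Big].
\end{align*}
The $i$-th summands have means $(z+o(1))d_i$ and $-(w+o(1))d_i$, where
\[
z=c(\rho-y)\log L>0,\qquad w=c\big(L-y-y\log(L/y)\big).
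\]
Their variances are $O(d_i)$, and $\sum_id_i/D_i^2<\infty$. By Kolmogorov's strong law, $Z_n/D_n\to z$ and $W_n/D_n\to-w$ almost surely under $Q$.

The event $S=\{Z_n\ge0\text{ for all }n>N\}$ has positive $Q$-probability. To see this, choose $N'$ such that, with positive probability, $Z_n\ge0$ for all $n\ge N'$. Replacing $\xi_{N+1},\dots,\xi_{N'}$ by zeros makes the corresponding summands positive and lowers no partial sum, so it maps this event into $S$. The claim follows by independence.

Now continue $h_N$ with the actions $a_i=1-\xi_i$. As long as the partial sums $Z_k$ are nonnegative, the belief exceeds $1-c$. Lemma~\ref{l:abstain}(a) then applies with $u=t_i$, and by induction $Z_k$ is exactly the change in the log odds since date $N$. In state $0$, the conditional probability of such a continuation up to date $n$ is $\exp(W_n)$ times its $Q$-probability. After it, the best guess from $h_n$ is $1$. Consequently, for any $\delta>0$,
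\[
r_n\ge\tfrac12\PP_0(h_N)\,\EE_Q[\exp(W_n);S]
\ge\tfrac12\PP_0(h_N)\,e^{-(w+\delta)D_n}\,Q\big(S,\ W_n\ge-(w+\delta)D_n\big).
\]
The last factor tends to $Q(S)>0$. As $y\uparrow\rho$, $w$ tends to $I$. This proves \eqref{e:rate}.

\emph{Step 4: the equilibrium feedback.} By \eqref{e:d} and the assumption on $H$, we have $\log d_{n+1}\sim\alpha\log r_n\sim-\alpha ID_n$. If $\gamma>\alpha I$, then for large $n$,
\[
e^{\gamma D_{n+1}}-e^{\gamma D_n}\ge\gamma d_{n+1}e^{\gamma D_n}\ge\gamma ,
\]
so $D_n\ge\gamma^{-1}\log n-O(1)$. If $0<\gamma<\alpha I$, the same difference is at most $\gamma e^\gamma d_{n+1}e^{\gamma D_n}\le\gamma e^\gamma$ for large $n$, so $D_n\le\gamma^{-1}\log n+O(1)$. Hence $D_n\sim(\log n)/(\alpha I)$, and \eqref{e:rate} gives $\eps_n=n^{-1/\alpha+o(1)}$.

Finally, $e_n=A_n+\EE[\ell_n(p_n);p_n\ge t_n]$. The first terms sum to $(c+o(1))D_n\sim(\kappa/\alpha)\log n$. The second term is the probability that agent $n$ pays and errs. It lies between $2c\eps_n(1-d_n)$ and $\eps_n$, so it equals $n^{-1/\alpha+o(1)}$. The remaining claims follow by summation.
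\end{proof}

\begin{proof}[Proof of Proposition \ref{p:revenue}]
If $c\le c^*$, the proof of Theorem~\ref{t:crit} shows that $d_n\to0=H(c)$. In this range maximal learning is asymptotic learning, which occurs exactly at $c^*$. If $c>c^*$, then $d_n\ge H(c)>0$, so Lemma~\ref{l:abstain} gives $\eps_n\le r_{K(n)}\to0$. Hence $d_n\to H(c)$ and $e_n\to G^-(c)$, as in \cite[Theorem 2]{Song}. This proves the first two claims.

Since $R(c)=c$ on $[0,c^*]$, no maximizer lies below $c^*$. Under the density condition, for $c>c^*$,
\[
R(c)\le c\Big(1-\frac{c-c^*}{c^*}\Big)=c^*-\frac{(c-c^*)^2}{c^*}<R(c^*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:general}]
Suppose $\inf_ne_n=0$. Given any signal, copying agent $i$ has error at most $2e_i$, while acting alone has error at least $1/(1+L)>c$. So all late agents pay, and minimize their error subject to capacity.

Choose a set $S$ of signals with $\Delta=F_1(S)-F_0(S)>0$. Consider the rule that takes action $1$ with probability
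\[
\tfrac12+\tfrac12\mathbf 1_S(s)-\tfrac14\big(F_0(S)+F_1(S)\big)\in[0,1].
\]
It errs with probability $\frac12-\frac\Delta4$ in each state. Using it in place of the direction of the signal proves Lemma~\ref{l:agree} with $b=\Delta/2$. Thus $\sum_n\PP(a_n\ne a_{n-1})<\infty$. The proof of Lemma~\ref{l:kl} uses only the bound on the likelihood ratio. With $z=a_{n-1}$ it gives $\sup_n\KL_n<\infty$, and hence $\inf_ne_n>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:asym}]
A mistake now costs $k_1=1+\tau$ in state $1$ and $k_0=1-\tau$ in state $0$. Both numbers lie in $(0,2)$, and $k_1u=k_0v=c$. An agent with private belief $q$ who acts alone loses $V(q)=\min\{k_1q,k_0(1-q)\}$. This exceeds $c$ on $(u,1-v)$ and equals $c$ at both endpoints. If she pays, she loses $c+\ell_n(q)$, where now
\[
\ell_n(q)=\min_T\{k_1q\,\PP_1(T=0)+k_0(1-q)\,\PP_0(T=1)\}\ge2V(q)\,r_{n-1}.
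\]
Let $q_n$ be the private belief of agent $n$. Its distribution has no atoms.

Suppose that $r_n\downarrow r>0$. On each side of the kink of $V$, the function $V-\ell_n$ is convex and nonnegative, and it vanishes at $0$ and $1$. Hence there are cutoffs $t_n^0\le t_n^1$ such that, almost surely, the agent takes action $0$ without observing if $q_n<t_n^0$, takes action $1$ without observing if $q_n>t_n^1$, and pays otherwise. Since $\ell_n\ge2cr$ on $[u,1-v]$, both cutoffs lie in a compact interval $U\subset(u,1-v)$ that does not depend on $n$. By the strict monotone likelihood ratio and continuity, there is $\gamma>0$ with
\[
\PP_1(q_n>t)-\PP_0(q_n>t)\ge\gamma\qquad\text{for all }t\in U .
\]

Restrict $n$ to a subsequence with $K(n)\to\infty$. Let $y_n$ be the action given by a test that is optimal at $q_n$, chosen to equal $a_n$ when the agent pays. Let $y_n^*$ be the optimal action given $h_{n-1}$ and $s_n$. Write $\Lambda_k$ for the least expected loss given $h_k$ and one new signal. This sequence is nonincreasing, so it converges. The expected loss of $y_n$ is at most $\Lambda_{K(n)}$, and that of $y_n^*$ is $\Lambda_{n-1}$. With $\pi_n=\PP(\theta=1\mid h_{n-1},s_n)$ and $X_n=|k_1\pi_n-k_0(1-\pi_n)|$, we obtain
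\[
\EE[X_n;\,y_n\ne y_n^*]\le\Lambda_{K(n)}-\Lambda_{n-1}\to0 .
\]
Given $\theta$ and $h_{n-1}$, the log odds of $\pi_n$ are a translate of the log odds of $q_n$, whose law is atomless and does not depend on $n$. So $\sup_n\PP(X_n\le\delta)\to0$ as $\delta\to0$. It follows that $\PP(y_n\ne y_n^*)\to0$.

Let $a_n^*$ equal $y_n^*$ if the agent pays and $a_n$ otherwise. Then $\PP(a_n\ne a_n^*)\to0$. Almost surely, $a_n^*=\mathbf 1\{q_n>t\}$ for some $t\in U$ determined by $h_{n-1}$. Therefore
\[
\EE[(\theta-\mu_{n-1})a_n^*]\ge\gamma\,\EE[\mu_{n-1}(1-\mu_{n-1})]\ge\gamma r/2 .
\]
But $\EE[(\theta-\mu_{n-1})a_n]=\EE[(\mu_n-\mu_{n-1})a_n]\to0$ by martingale convergence. This contradiction shows that $r_n\to0$.

Let $\bar\ell_n=\sup_q\ell_n(q)$. Separating the agents who pay from those who do not gives
\[
e_n\le\frac{\bar\ell_n}{\min\{k_0,k_1\}}+\PP\big(V(q_n)\le c+\bar\ell_n\big),
\]
which tends to zero with $\bar\ell_n$. Along the subsequence, $\bar\ell_n\le4r_{K(n)}\to0$, so $\inf_ne_n=0$. For all large $n$ we have $\bar\ell_n\le4\min_{i<n}e_i$. Hence $\bar\ell_n\to0$ and $e_n\to0$ along the whole sequence.
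\end{proof}

\end{document}
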